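# Linear-Time Loss-Augmented Inference for Average Precision SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

An AP-SVM learns to rank by minimizing a convex upper bound on the average precision (AP) loss. Each training iteration solves a loss-augmented inference problem over $P$ positive and $N\ge P$ negative samples. The fastest known algorithm takes $O(N\log P)$ time, an order that comparisons alone cannot improve. We show that, apart from linear work, the problem amounts to sorting the positives and cutting the negatives at equally spaced ranks. For scores stored in machine words of any length, this yields an exact deterministic $O(N)$ algorithm whenever $P\le N^{1-\gamma}$ for a fixed $\gamma>0$. With arithmetic charged at unit cost, as in earlier work, it yields $O(N\sqrt{\log\log P})$ expected time for all $P$. A linear bound for all $P$ on the word RAM would imply linear-time integer sorting. For arbitrary real scores, we determine the number of comparisons up to an additive $O(N)$. We also find a $(1-\varepsilon)$-approximate solution in $O(N\log(1/\varepsilon)+P\log P)$ time.

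## 1 Introduction

A retrieval system is judged by the order in which it returns samples, and average precision is a standard measure of the quality of that order. The AP-SVM of Yue *et al.* [1] trains a linear scoring function for this measure. Its training algorithm repeatedly calls *loss-augmented inference*, which finds the ranking with the largest sum of score and loss. The analogous step for a binary SVM takes linear time. We ask when the same is possible for AP.

With $P$ positives and $N\ge P$ negatives, the algorithm of [1] sorts both classes and then tries every position for every negative. This takes $O(N\log N+PN)$ time. Mohapatra, Jawahar and Kumar [2] proved that the objective of the $j$-th negative is unimodal on its first $\min\{P,j\}$ positions. Binary search then reduces the second stage to $O(P^2+N\log P)$. The best bound known to us is due to Mohapatra, Rolínek, Jawahar, Kolmogorov and Kumar [3]. Their quicksort flavored algorithm solves the whole problem in $O(N\log P)$ time, and they prove an $\Omega(N\log P)$ lower bound for comparison-based algorithms. We improve on this work in three steps.

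Our first step separates the optimization from the ordering of the scores. Suppose that the positives are sorted and the negatives are cut into at most $P$ groups at equally spaced ranks. These ranks depend on neither the loss nor the scores. We show that the rest of the problem takes linear time. The proof combines a closed form for the objective with the matrix search of Aggarwal *et al.* [4], and runs the recursion of [3] only inside the groups.

Our second step computes the groups. When the scores are machine numbers, the integer splitting of Han and Thorup [5] does so in a constant number of linear-time rounds, provided that $P\le N^{1-\gamma}$. This describes tasks such as object detection, where negatives far outnumber positives. The lower bound of [3] does not apply, because the algorithm reads the bits of the scores. In contrast to radix sorting, the running time does not grow with the word length. We also account for the cost of comparing the harmonic sums in the AP loss exactly.

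Our third step uses geometrically spaced ranks. It gives a multiplicative approximation for arbitrary real scores, at a cost per negative that is independent of $P$.

| Setting | Best earlier bound [3] | This paper |
|---|---|---|
| Exact, word scores, $P\le N^{1-\gamma}$ | $O(N\log P)$ | $O(N)$, optimal |
| Exact, word scores, all $P$ (unit-cost arithmetic) | $O(N\log P)$ | $O(N\log\log P)$, or $O(N\sqrt{\log\log P})$ expected |
| Exact, real scores, comparisons | $O(N\log P)$ | $(N+P)\log_2P+O(N)$, optimal up to $O(N)$ |
| Objective values evaluated | $O(P\log N)$ | $O(P\log(2N/P))$ |
| Factor $1-\varepsilon$, real scores | $O(N\log P)$ (exact algorithm) | $O(N\log(1/\varepsilon)+P\log P)$ |

Table 1: *Cost of loss-augmented inference. Lower bounds appear in Section 4.*

The matrix searching, selection and splitting routines that we call are known. Our contributions are the reduction of AP inference to them, its converse, and the resulting bounds.

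## 2 The AP-SVM Framework

We recall the parts of [1] that we need. Throughout, $2\le P\le N$, $n=P+N$ and $g=\lceil N/P\rceil$. Logarithms have base two.

**Input and Output.** The input $\mathbf X$ consists of positives $\mathcal P$ and negatives $\mathcal N$, with $|\mathcal P|=P$ and $|\mathcal N|=N$. A ranking $\mathbf R$ is a total order of the samples. We write $\mathbf R_{xy}=1$ if $x$ is above $y$, and $\mathbf R_{xy}=-1$ otherwise. The ground truth $\mathbf R^*$ puts every positive above every negative. The *interleaving rank* of a negative is one plus the number of positives above it. If $m_k$ negatives are above the $k$-th ranked positive, the AP loss is

$$\Delta(\mathbf R)=\frac1P\sum_{k=1}^P\frac{m_k}{m_k+k}\in[0,1].$$

**Joint Feature Vector.** Given sample features $\psi(x)$, let

$$\Psi(\mathbf X,\mathbf R)=\frac1{PN}\sum_{x\in\mathcal P}\sum_{y\in\mathcal N}\mathbf R_{xy}\,(\psi(x)-\psi(y)).$$

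**Parameters and Scores.** The parameters $\mathbf w$ give sample $x$ the score $\mathbf w^\top\psi(x)$. We denote the positive scores by $s_1\ge\dots\ge s_P$ and the negative scores by $t_1\ge\dots\ge t_N$, breaking ties by sample index. This is only notation: the algorithm receives the scores unsorted.

**Parameter Estimation.** The *violation* of a ranking is

$$V(\mathbf R)=\Delta(\mathbf R)+\mathbf w^\top\big(\Psi(\mathbf X,\mathbf R)-\Psi(\mathbf X,\mathbf R^*)\big)=\Delta(\mathbf R)+\frac{2}{PN}\sum_{(j,k)}(t_j-s_k),\tag{1}$$

where the sum is over the pairs in which negative $j$ is above positive $k$. Training minimizes $\frac12\|\mathbf w\|^2+CV^*$, where $V^*=\max_{\mathbf R}V(\mathbf R)$.

Loss-augmented inference asks for a maximizer of $V$. It must report the interleaving rank of each negative and the number of negatives above each positive. These numbers determine $\Delta$ and $\Psi$. As in [1–3], running times exclude the computation of the scores and the summation of feature vectors.

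For $1\le i\le P+1$, define

$$\delta_j(i)=\sum_{k=i}^P c(j,k),\qquad c(j,k)=\frac{k}{P(j+k)(j+k-1)}+\frac{2(t_j-s_k)}{PN}.\tag{2}$$

Let $opt_j$ be the smallest maximizer of $\delta_j$. Yue *et al.* showed that $opt_1\le\dots\le opt_N$, and that these are the interleaving ranks of a most violated ranking (see Lemma 1 in Appendix A).

**Models of Computation.** We distinguish three models.

- On the *real RAM*, scores are arbitrary reals. The four arithmetic operations and two-way comparisons have unit cost, and there is no rounding operation. When counting comparisons, we count all tests on real values computed from the scores.
- On the *word RAM*, words have $\omega\ge\log n$ bits and support the usual arithmetic, shift and bitwise instructions. Scores are fractions $z/D$ with a common denominator, where $z$ and $D$ have $O(\omega)$ bits. There is no upper bound on $\omega$.
- The *mixed model* is the word RAM with real registers added. It charges arithmetic on the values (2) at unit cost, as the analyses in [1–3] do.

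## 3 Faster Optimization for AP-SVM

The first two subsections give the exact algorithm, and the third gives the approximation.

### 3.1 Matrix Search for Loss-Augmented Inference

Let $q=\lceil N/g\rceil\le P$, and let $j_b=\min\{bg,N\}$ for $0\le b\le q$. The *quantile partition* of the negatives consists of the sets $G_1,\dots,G_q$, where $G_b$ contains the negatives with ranks $j_{b-1}+1,\dots,j_b$ in score order. The sets are not sorted internally.

Algorithm 1 first finds the interleaving ranks at the group boundaries. A group needs further work only if the values at its two boundaries differ. Each unit of difference costs $O(g)$ time, and the differences sum to at most $P$.

---

**Algorithm 1** *Inference from a quantile partition.*

**input** The sorted positives and the sets $G_1,\dots,G_q$.

1. Find $t_{j_b}$, the lowest score in $G_b$, for each $b\ge1$.
2. Apply the algorithm of [4] to the implicit matrix $(\delta_{j_b}(i))_{b,i}$ to obtain $o_b=opt_{j_b}$. Set $o_0=1$.
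3. Call Refine$(G_b,o_{b-1},o_b)$ for each $b\ge 1$.
4. Compute $m_k=|\{j:opt_j\le k\}|$ for all $k$ by counting and prefix sums.

**procedure** Refine$(G,l,u)$, the recursion of [3]. The negatives in $G$ occupy a known interval of ranks, and their values of $opt$ lie in $[l,u]$.

1. If $G$ is empty, return. If $l=u$, assign $l$ to all members of $G$ and return.
2. Select the median of $G$, and let $j$ be its rank. Split the other members into the higher part $G^+$ and the lower part $G^-$.
3. Find $opt_j$ by scanning $\delta_j(l),\dots,\delta_j(u)$.
4. Call Refine$(G^+,l,opt_j)$ and Refine$(G^-,opt_j,u)$.

---

**Proposition 1.** *With real registers, Algorithm 1 finds a most violated ranking in $O(N)$ time. It makes $O(P\log(2N/P))$ evaluations and comparisons of values $\delta_j(i)$. On the word RAM, the same output can be computed exactly from the same input in $O(N+P\log^4N)$ time.*

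Appendix A contains the proof. With real registers, the search therefore takes amortized constant time per negative. This includes the negatives with $j<P$, for which the unimodality theorem of [2] covers only part of the domain.

### 3.2 Quantile Partitioning for Loss-Augmented Inference

It remains to prepare the input of Algorithm 1, and we give two methods. The first divides the negatives arbitrarily into batches of size $P$, sorts each batch, and extracts the quantiles from the sorted batches. The second splits the negatives into ordered pieces until every piece has at most $2N/P$ elements. Fewer than $P$ cuts inside these pieces then remain to be made.

**Proposition 2.** *The positives can be sorted and the quantile partition computed by either of the following.*

1. *In any of the three models, by sorting $g+1$ lists of length at most $P$ and total length $n$, followed by $O(N)$ deterministic work.*
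2. *On the word RAM, deterministically in $O(N\lambda)$ time, where*

$$\lambda=\log\left(2+\frac{\log P}{\log(2N/P)}\right).$$

The two propositions give our main result.

**Theorem 1.** *Loss-augmented inference for AP-SVM can be solved exactly within the following bounds.*

*(a) On the word RAM, in deterministic time $O(N\lambda+P\log^4N)$. For fixed $\gamma>0$ and $P\le N^{1-\gamma}$, this is $O(N)$, uniformly in the word length.*

*(b) In the mixed model, for all $P$, in deterministic time $O(N\lambda)\subseteq O(N\log\log 4P)$, or in expected time $O(N\sqrt{\log\log4P})$. If the scores have $O(\log N)$ bits, deterministic time $O(N)$ suffices. These bounds also hold on the word RAM when $P=O(N/\log^4N)$.*

*(c) On the real RAM, deterministically with $n\log P+O(n)$ comparisons and $O(n\log P)$ time.*

Both statements are proved in Appendix B. The leading constant in (c) is one, whereas the algorithm of [3] can spend a full round of exact median selections on each of about $\log P$ levels. For selection at arbitrary sets of ranks, Kaligosi *et al.* [6] obtain a linear additive term in expectation and a weaker deterministic bound. Equal spacing lets us obtain the linear term deterministically.

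### 3.3 Guaranteed Approximation of AP-SVM

For real scores, the factor $\log P$ cannot be removed from exact inference. It can be replaced by $\log(1/\varepsilon)$ if we give up a fraction $\varepsilon\in(0,1/2]$ of the violation.

Let $L$ be the least power of two with $L\ge1/\varepsilon$. The grid $\Gamma\subseteq\{1,\dots,N\}$ contains $N$. From each range $[2^e,2^{e+1})$, it also contains the multiples of $\max\{1,2^e/L\}$ that are at most $N$. Let $j^+$ be the smallest grid point that is at least $j$.

---

**Algorithm 2** *Approximate inference.*

1. Sort the positives, and partition the negatives at the ranks in $\Gamma$.
2. Compute $opt_j$ for all $j\in\Gamma$ by matrix search.
3. Give the negative of rank $j$ the interleaving rank $opt_{j^+}$. This value is the same throughout each part.

---

**Proposition 3.** *For arbitrary real scores, Algorithm 2 returns a ranking with $V(\mathbf R)\ge(1-\varepsilon)V^*$ in deterministic time $O(N\log(1/\varepsilon)+P\log P)$.*

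The proof is in Appendix C. The guarantee passes to training by the usual argument for approximate oracles [7]. Let $(\mathbf w,\xi)$, with slack $\xi\ge0$, solve the current cutting-plane relaxation. Stop when Algorithm 2 returns a violation of at most $\xi+\tau$. Then $V^*\le(\xi+\tau)/(1-\varepsilon)$. The value of the relaxation is at most the optimal training objective $\mathrm{OPT}$, so

$$\tfrac12\|\mathbf w\|^2+CV^*\le\frac{\mathrm{OPT}+C\tau}{1-\varepsilon}.$$

## 4 Lower Bounds

We now examine how far these results can be improved. The proofs are in Appendix D.

### 4.1 Real Scores

The following bounds refine the counting argument of [3] and extend it to approximate inference.

**Proposition 4.** *A deterministic real RAM algorithm needs, in the worst case, at least*

1. *$n\log P-O(n)$ comparisons for exact inference;*
2. *$\frac12P\log(2N/P)$ comparisons for exact inference, even if both classes are given sorted;*
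3. *$\frac12N\log\min\{P,1/\varepsilon\}-O(N)$ comparisons to guarantee $V(\mathbf R)\ge(1-\varepsilon)V^*$.*

Thus Theorem 1(c) is tight up to $O(n)$, and the number of search comparisons in Proposition 1 is tight up to a constant factor. When $P\log P=O(N)$, approximate inference has time complexity $\Theta(N\log\min\{P,1/\varepsilon\})$.

### 4.2 Word Scores

The $O(N)$ bound is optimal because of the size of the output. Its restriction on $P$ is tied to integer sorting.

**Proposition 5.** *Consider instances with $N=P\lceil\log P\rceil^4$. On the word RAM, exact inference for these instances takes expected linear time for every word length if and only if integers can be sorted in expected linear time for every word length.*

Whether such a sorting algorithm exists is a long-standing open problem; see [8, 9].

## 5 Discussion

When scores are machine numbers and $P\le N^{1-\gamma}$, exact inference for AP-SVM has the same asymptotic cost as inference for a binary SVM. For nearly balanced classes, a factor of $\sqrt{\log\log P}$ remains in the mixed model. Without real registers, exact comparison of harmonic sums adds $O(P\log^4N)$, a term that we have not tried to minimize.

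The upper bounds with real registers use only two properties of (2): $c(j,k)$ is non-increasing in $j$, and $\delta_j(i)$ can be evaluated in constant time. They therefore extend to the NDCG loss studied in [3], for any tabulated convex discount $d$ with normalizer $Z>0$. The loss term of $c(j,k)$ becomes $(d(j+k-1)-d(j+k))/Z$, which is non-increasing in $j$ and telescopes in $k$.

Our results are theoretical, and we report no experiments. The splitting routine of [5] is intricate, so the batch method of Proposition 2 is the more natural starting point for an implementation.

## Appendix A

We prove Proposition 1 through four lemmas, using the following published results.

- **Selection [10].** A set of $M$ keys can be partitioned at any given rank in deterministic $O(M)$ time.
- **Matrix search [4].** Suppose that a matrix $A$ satisfies $A_{ji}<A_{ji'}\Rightarrow A_{j'i}<A_{j'i'}$ for all $j<j'$ and $i<i'$. Then the leftmost maxima of all rows can be found with a number of operations and entry evaluations linear in the number of rows plus columns. The device of solving equally spaced rows of a tall matrix first is also from [4].
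- **Multiplication [11].** Polynomials of degree less than $M$ over any ring can be multiplied with $O(M\log M\log\log M)$ operations.

**Lemma 1** (Yue *et al.* [1]). *The matrix $(\delta_j(i))$ satisfies the hypothesis of matrix search, and $opt_j$ is non-decreasing in $j$. A ranking with interleaving ranks $r_1\le\dots\le r_N$ has $V\le\sum_j\delta_j(r_j)$, with equality if both classes appear in score order. Hence $V^*=\sum_j\delta_j(opt_j)$.*

*Proof.* Both terms of $c(j,k)$ are non-increasing in $j$. For $i<i'$, so is $\delta_j(i)-\delta_j(i')=\sum_{k=i}^{i'-1}c(j,k)$. This gives the required implication. Taking $i'=opt_j$ shows that no $i<opt_j$ maximizes a later row.

Now fix the pattern of positive and negative labels in the ranking, which fixes $\Delta$. In the sum in (1), the score of the $k$-th ranked positive has coefficient $-m_k$. The score of the $j$-th ranked negative has coefficient $P+1-r_j$. Both sequences of coefficients are non-increasing, so score order within each class is optimal by the rearrangement inequality. Moreover,

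$$\frac{k}{(j+k)(j+k-1)}=\frac j{j+k}-\frac{j-1}{j+k-1},\tag{3}$$

and summing (3) over $j\le m_k$ gives $m_k/(m_k+k)$. For score order, therefore, $V=\sum_k\sum_{j\le m_k}c(j,k)=\sum_j\delta_j(r_j)$. The choice $r_j=opt_j$ is feasible and maximizes every term. $\square$

**Lemma 2.** *Given the sorted positives and $O(n)$ preprocessing, $\delta_j(i)$ can be evaluated from $(j,t_j,i)$ with $O(1)$ arithmetic operations.*

*Proof.* Tabulate $H_a=\sum_{v=1}^a1/v$ for $a\le n$, and $S_i=\sum_{k\ge i}s_k$ for $i\le P+1$. The right side of (3) equals $\frac1{j+k}+(j-1)\big(\frac1{j+k}-\frac1{j+k-1}\big)$. Summing over $k$ gives

$$P\delta_j(i)=H_{j+P}-H_{j+i-1}+\frac{j-1}{j+P}-\frac{j-1}{j+i-1}+\frac2N\big((P+1-i)t_j-S_i\big).\qquad\square$$

We call $u-l$ the *width* of a call to Refine, and of its scan.

**Lemma 3.** *Consider a call to Refine with $|G|\le g$ and width $d$, together with its recursive calls. Its scans have total width at most $d\log2g$. All its other work takes $O(g(d+1))$ time.*

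*Proof.* A call is *active* if its set is non-empty and its width is positive. Only active calls select, scan or recurse. The widths of two children sum to the width of their parent. So the calls at depth $h$ have total width at most $d$, and at most $d$ of them are active.

Each set at depth $h$ has size at most $g/2^h$. Active calls therefore occur on at most $1+\log g$ levels, which bounds the total scan width. Selection costs $O(\sum_h dg/2^h)=O(dg)$. There are at most $2g+1$ calls, and each output is written once. $\square$

**Lemma 4.** *On the word RAM, a scan of width $d\ge1$ can be performed exactly in $O(d\log^32d)$ time.*

*Proof.* We have $\delta_j(i)-\delta_j(u)=\sum_{k=i}^{u-1}c(j,k)$. We therefore need the leftmost suffix of maximum sum, possibly empty, of the $d$ numbers $PND\,c(j,k)$ with $l\le k<u$. Each is a fraction with positive denominator $(j+k)(j+k-1)$ and an integer numerator of $O(\omega)$ bits.

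Build a balanced binary tree on these fractions. Each node stores:

- the product $Q$ of the denominators below it;
- an integer $A$ such that the sum of its fractions is $A/Q$;
- an integer $B$ such that its largest suffix sum is $B/Q$, together with the leftmost position attaining it.

A node with left child 1 and right child 2 has

$$Q=Q_1Q_2,\qquad A=A_1Q_2+A_2Q_1,\qquad B=\max\{B_1Q_2+A_2Q_1,\;B_2Q_1\},$$

with ties resolved in favor of the first candidate.

At a node with $M$ leaves, these integers occupy $O(M)$ words. To multiply two of them, treat the signs separately and view the words as polynomial coefficients. Every coefficient of the product is below $2^{\kappa\omega}$ for an absolute constant $\kappa$. We can thus apply [11] over $\mathbb Z/2^{\kappa\omega}\mathbb Z$, where operations take constant time, and then propagate carries. The node costs $O(M\log^22M)$ time. Summing over the $O(\log2d)$ levels proves the lemma. $\square$

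*Proof of Proposition 1.* By Lemma 1, step 2 is valid and every negative in $G_b$ has its value of $opt$ in $[o_{b-1},o_b]$. Monotonicity also preserves the precondition of Refine in each recursive call. The output is therefore correct.

Steps 1 and 4 and the preprocessing of Lemma 2 take $O(N)$ time. Step 2 takes $O(P)$ time and evaluations, since the matrix has at most $P$ rows and $P+1$ columns. The widths $d_b=o_b-o_{b-1}$ sum to at most $P$. By Lemma 3, the scans in step 3 have total width at most $P\log2g$, which is $O(P\log(2N/P))$ and hence $O(N)$. The other work in step 3 is of order

$$\sum_b g(d_b+1)\le2gP\le4N.$$

On the word RAM, omit the preprocessing and replace step 2 by bisection on the rows $j_1,\dots,j_q$. That is, scan the middle row and recurse on the rows before and after it, restricting the column ranges as in Refine. The widths on each level sum to at most $P$, so these scans have total width at most $P\log2P$. All scans in the algorithm now have total width $O(P\log N)$. Lemma 4 performs them in $O(P\log^4N)$ time. All remaining operations involve $O(1)$ words each. $\square$

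## Appendix B

We use two further results.

- **Selection from sorted arrays [12]; see also [13, Section 4].** Given $g$ sorted arrays and an integer $K$, one can determine how many entries each array contributes to the $K$ largest entries overall. This takes deterministic time $O(g\log(2+K/g))$ and uses only comparisons of entries.
- **Integer splitting and sorting [5].** On the word RAM, $M$ distinct word integers can be split in deterministic $O(M)$ time into sets of size at most $\sqrt M$, ordered so that each set lies entirely above the next. They can be sorted in expected time $O(M\sqrt{\log\log4M})$.

On the word RAM, the key of a score is its numerator, shifted to be non-negative, with the sample index appended. The keys are distinct and have $O(\omega)$ bits. Words of that length can be simulated with constant overhead.

*Proof of Proposition 2, part 1.* Sort the positives. Divide the negatives into $g$ batches of size at most $P$, and sort each. Then append dummy entries, ordered below all true entries, until every batch has length $P$. It suffices to cut these $gP$ entries into $P$ ordered groups of size $g$ and discard the dummies.

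A subproblem is a union of $h$ consecutive groups. It is represented by one interval, possibly empty, in each sorted batch. If $h=1$, list its entries in $O(g)$ time. Otherwise, select its $g\lfloor h/2\rfloor$ largest entries. This divides each interval in two and takes $O(g\log2h)$ time. Recurse on both parts.

At depth $e$ there are at most $2^e$ subproblems, each with $h\le\lceil P/2^e\rceil$. The total time is

$$O\Big(g\sum_{e=0}^{\lceil\log P\rceil}2^e\log\big(2\lceil P/2^e\rceil\big)\Big)=O(gP)=O(N).\qquad\square$$

*Proof of Proposition 2, part 2.* Start with all negatives in one piece. In each round, apply integer splitting to every piece, at a total cost of $O(N)$. After $\rho=\lceil\lambda\rceil$ rounds, every piece has size at most $N^{2^{-\rho}}$. Since

$$2^\rho\ge1+\frac{\log P}{\log(2N/P)}=\frac{\log2N}{\log(2N/P)},$$

this size is at most $2N/P$.

Lay the pieces out in order. For each of the fewer than $P$ boundaries $j_1,\dots,j_{q-1}$ that falls inside a piece, cut that piece by selection in $O(N/P)$ time. This produces the quantile partition in total time $O(N\lambda)$.

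For the positives, $\lceil\log\log4P\rceil$ rounds leave pieces of size less than two, and so sort them. We have $\log4P\le2^\lambda\log(2N/P)$, which gives $\log\log4P\le\lambda+N/P$. These rounds therefore cost $O(P\lambda+N)$. $\square$

*Proof of Theorem 1.* Part (a) follows from Proposition 1 and part 2 of Proposition 2. If $P\le N^{1-\gamma}$, then $\lambda\le\log(1+1/\gamma)$ and $P\log^4N=o(N)$.

In the mixed model, Proposition 1 costs $O(N)$. The first bound in (b) follows because $\lambda\le\log\log4P$. For the expected bound, use the sorting algorithm of [5] in part 1 of Proposition 2. For scores of $O(\log N)$ bits, sort both classes with a constant number of passes of radix sort in base $N$. On the word RAM, each bound increases by $O(P\log^4N)$, which is $O(N)$ in the stated range.

For (c), use mergesort in part 1 of Proposition 2. It makes at most $n\lceil\log P\rceil$ comparisons in total, and everything else takes $O(n)$ time. $\square$

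## Appendix C

*Proof of Proposition 3.* We first bound the time. Cut the negatives at the largest power of two below $N$, then cut the upper part at the next power of two, and so on. The sizes decrease geometrically, so this takes $O(N)$ time. Each resulting range contains at most $L+1$ grid points. Selecting recursively at the middle grid point of each range costs $O(N\log2L)$ in total. Sorting the positives takes $O(P\log P)$ time. By Lemmas 1 and 2, steps 2 and 3 take $O(n)$ time.

The assigned interleaving ranks are non-decreasing, so they define a ranking. The order among negatives with equal interleaving rank does not affect $V$. Hence $V(\mathbf R)=\sum_j\delta_j(opt_{j^+})$ by Lemma 1.

Set $opt_{N+1}=P+1$. For $1\le m\le N$, define

$$E(j,m)=\sum_{k=opt_m}^{opt_{m+1}-1}c(j,k),$$

so that $\delta_j(opt_l)=\sum_{m\ge l}E(j,m)$. Let $m^-$ be the largest grid point that is at most $m$. Then $j^+\le m$ if and only if $j\le m^-$. Exchanging the order of summation gives

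$$V^*=\sum_{m=1}^N\sum_{j=1}^{m}E(j,m),\qquad V(\mathbf R)=\sum_{m=1}^N\sum_{j=1}^{m^-}E(j,m).$$

For fixed $m$, the terms $E(j,m)$ are non-increasing in $j$. Also $E(m,m)=\delta_m(opt_m)-\delta_m(opt_{m+1})\ge0$, so all terms with $j\le m$ are non-negative. If $2^e\le m<2^{e+1}$, then $m-m^-\le2^e/L\le\varepsilon m$. It follows that

$$\sum_{j=1}^{m^-}E(j,m)\ge\frac{m^-}{m}\sum_{j=1}^mE(j,m)\ge(1-\varepsilon)\sum_{j=1}^mE(j,m).$$

Summing over $m$ completes the proof. $\square$

## Appendix D

*Proof of Proposition 4.* The integer output of a deterministic algorithm is determined by the outcomes of its comparisons. An algorithm that must produce $F$ different outputs therefore makes at least $\log F$ comparisons on some input.

*Parts 1 and 2.* Let the scores be distinct multiples of $PN$. Each positive–negative pair that is ordered against its scores lowers the last term of (1) by at least 2. Since $\Delta\in[0,1]$, every maximizer orders all such pairs by score. We can thus force any arrangement of the two classes.

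For part 1, fix integers $n_1,\dots,n_P\in[1,g]$ that sum to $N$. Put $n_k$ negatives immediately before the $k$-th positive. All counts $m_k$ are then distinct, so the output identifies the order of the positives as well as the group of each negative. The number of outputs is $P!\,N!/\prod_kn_k!$. Its logarithm is at least

$$P\log P+N\log N-N\log g-O(n)\ge n\log P-O(n).$$

For part 2, all $\binom nP$ label patterns can be forced with sorted inputs. We have $\log\binom nP\ge P\log(1+N/P)\ge\frac12P\log(2N/P)$.

*Part 3.* Let $K=\lfloor\min\{P,\varepsilon^{-1/2}\}\rfloor$ and $h=\lfloor P/K\rfloor\ge P/(2K)$. In this part, index the negatives in input order. For $x\in\{1,\dots,K\}^N$, put $u=hx$. Give positive $k$ the score $-k/\varepsilon$, and negative $j$ the score $-(u_j-\frac12)/\varepsilon$.

A negative of interleaving rank $r_j$ contributes most to (1) when the positives below it are those of lowest score. That contribution is

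$$\frac{2}{\varepsilon PN}\sum_{k=r_j}^P\Big(k-u_j+\frac12\Big)=\frac{(P+1-u_j)^2-(r_j-u_j)^2}{\varepsilon PN}.$$

Let $A=\sum_j(P+1-u_j)^2/(\varepsilon PN)$, so that $A\le P/\varepsilon$. Choosing $r=u$ shows that $V^*\ge A$. Any ranking with interleaving ranks $r$ has $V\le1+A-\|r-u\|^2/(\varepsilon PN)$. Thus $V\ge(1-\varepsilon)V^*$ implies

$$\|r-u\|^2\le\varepsilon PN(1+\varepsilon A)\le2\varepsilon P^2N,$$

and hence $\|x-r/h\|^2\le8\varepsilon K^2N\le8N$.

For every real $y$, we have $\sum_{a\in\mathbb Z}\exp(-(a-y)^2)\le1+\sqrt\pi<3$. The number of inputs $x$ for which a given $r$ is acceptable is therefore at most

$$\sum_{x\in\mathbb Z^N}\exp\big(8N-\|x-r/h\|^2\big)\le(3\exp 8)^N.$$

At least $K^N2^{-O(N)}$ outputs are needed. The claim follows from $\log K\ge\frac12\log\min\{P,1/\varepsilon\}-1$. $\square$

The next lemma is the converse of Proposition 1. It uses the AP loss to force a cut after every $g$-th negative, without any knowledge of the keys.

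**Lemma 5.** *Let $N=gP$. On the word RAM, partitioning $N$ word integers into $P$ ordered groups of size $g$ reduces in $O(N)$ time to one exact inference call with $P$ positives and $N$ negatives. Equal keys may be divided between groups arbitrarily.*

*Proof.* Write

$$\frac{PN}2\,c(j,k)=a(j,k)+t_j-s_k,\qquad a(j,k)=\frac{Nk}{2(j+k)(j+k-1)}.$$

For each $k$, put $v=(g+1)k\le n$ and $\sigma_k=Nk/(2v^2)$. The sequence $\sigma_k$ is decreasing, and

$$a(gk,k)-\sigma_k=\frac{Nk}{2v^2(v-1)},\qquad\sigma_k-a(gk+1,k)=\frac{Nk}{2v^2(v+1)}.$$

Since $Nk/v=N/(g+1)\ge1/2$, both differences are at least $1/(8n^2)$.

Let $\eta$ be the largest power of two that is at most $1/(32n^2)$. Obtain $s_k$ by rounding $\sigma_k$ down to a multiple of $\eta$. For each key $z\in[0,2^\omega)$, create a negative with score $\eta z/2^\omega$. These scores have $O(\omega)$ bits over the common denominator $2^\omega/\eta$, and can be computed in $O(N)$ time.

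For all $j$ and $k$, we have $0\le t_j-s_k+\sigma_k<2\eta<1/(8n^2)$. Since $a(j,k)$ decreases in $j$, it follows that $c(j,k)>0$ for $j\le gk$ and $c(j,k)<0$ for $j>gk$. The unique maximizer of $\delta_j$ is therefore $\lceil j/g\rceil$.

By Lemma 1, every most violated ranking has exactly $g$ negatives at each interleaving rank $1,\dots,P$. If an earlier group contained a strictly smaller key than a later group, exchanging the two would increase (1). Grouping the keys by interleaving rank thus gives the required partition. $\square$

*Proof of Proposition 5.* Suppose that integers can be sorted in expected linear time. Then part 1 of Proposition 2 and Proposition 1 solve the inference problem in expected time $O(N+P\log^4N)$. This is $O(N)$ on the stated instances.

Conversely, suppose that inference on these instances takes expected linear time, and let $M$ keys be given. Choose the least $P\ge2$ with $N=P\lceil\log P\rceil^4\ge M$. Then $N=O(M)$. Pad the input with zeros to length $N$, and apply Lemma 5. This produces ordered groups of size $g=\lceil\log P\rceil^4=O(\omega^4)$.

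Belazzougui, Brodal and Nielsen [8] sort $g$ word integers in expected $O(g)$ time whenever $\omega=\Omega(\log^2g\log\log g)$. This condition holds here. Sorting each group and removing the padding sorts the $M$ keys in expected $O(M)$ time. $\square$
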